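# The Limits of Shifting Objective: Sharp Worst-Case Rates Beyond Euclidean Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shifting the objective reduces the guaranteed complexity of accelerated gradient descent from $\sqrt\kappa\log\frac1\epsilon$ to $\frac12\sqrt\kappa\log\frac1\epsilon$. We determine how much of this gain survives in the setting of mirror descent, under two oracle models. First, suppose that the geometry is fully known. We show that an arbitrarily small violation of the parallelogram law can raise the leading constant from $1/2$ to $1/\sqrt2$ for every randomized method, and we give a scheme that attains $1/\sqrt2$ as the violation vanishes. Second, suppose that the geometry is accessed through its mirror map. For a class of losses that includes least squares and logistic regression, we find the exact optimal linear rate of deterministic methods for every $\kappa$. Its leading constant is $\pi/4$, and one explicit scheme attains it for all norms and all mirror maps.

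## 1 Introduction

We study the strongly convex problem
$$\min_{x\in\mathbb R^d} f(x)=\ell(x)+\mu\,\omega(x),\tag{1}$$
where the loss $\ell$ is convex and $(L-\mu)$-smooth, and $\omega$ is proper, closed and $1$-strongly convex. Both properties refer to a norm $\|\cdot\|$, and we call $(\|\cdot\|,\omega)$ the *geometry*. We write $x^\star$ for the solution and $\kappa=L/\mu>1$. With the Euclidean norm and $\omega=\frac12\|\cdot\|^2$, problem (1) is the minimization of an $L$-smooth, $\mu$-strongly convex function. The $\ell_1$ norm with the entropy on the simplex is another standard choice.

In the Euclidean case, Zhou, So and Cheng (2020) derive their Generalized Triple Momentum method (G-TM) from a *shifted mirror descent lemma*. The lemma squares the usual contraction ratio of the mirror step, and G-TM converges with factor $(1-1/\sqrt\kappa)^2$ in place of Nesterov's $1-1/\sqrt\kappa$. The classical mirror descent lemma holds in every geometry, whereas the shifted one is proved by expanding a Euclidean square. We ask whether this restriction belongs to the proof or to the problem.

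It belongs to the problem. We say that a method has *leading constant* $C$ if its factor for $\|x-x^\star\|^2$ is $1-\frac{1+o(1)}{C\sqrt\kappa}$ as $\kappa\to\infty$. Such a method needs about $C\sqrt\kappa\log\frac1\epsilon$ gradients to reach a small accuracy $\epsilon$. Our results are as follows.

- We construct unconstrained smooth problems, in norms satisfying the parallelogram law up to a factor $1+\eta$, that rule out every leading constant below $1/\sqrt2$ (Theorem 1). This holds for each $\eta>0$. The method may be randomized and may use the geometry in any way.
- We attain $1/\sqrt2+O(\sqrt\eta)$ for all such norms and all smooth $\omega$ (Theorem 2). The optimal constant thus jumps from $1/2$ at $\eta=0$ to $1/\sqrt2$ at $\eta=0^+$.
- For *factorable* losses (Section 1.1) in arbitrary geometries, the optimal factor of deterministic methods using gradients and mirror steps is exactly $r^4$ (Theorems 3 and 4), where $r\in(0,1)$ is the unique root of
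$$\frac2\pi\Big(\operatorname{artanh}r+\frac r{1-r^2}\Big)=\sqrt{\kappa-1}.\tag{2}$$
The corresponding leading constant is $\pi/4$.

Section 2 collects the building blocks. Section 3 treats known geometries, and Section 4 treats the mirror oracle. All proofs are in the appendices.

### 1.1 Notations and Definitions

We write $|\cdot|$ for the standard Euclidean norm, $\|\cdot\|_*$ for the dual of $\|\cdot\|$, and $\|x\|_H=\langle Hx,x\rangle^{1/2}$ for $H\succ0$. For a dual vector $e$, we let $e^\sharp$ be any vector with $\|e^\sharp\|=\|e\|_*$ and $\langle e,e^\sharp\rangle=\|e\|_*^2$.

We use two standard facts. A closed convex function is $\lambda$-strongly convex if and only if its conjugate is $\lambda^{-1}$-smooth in the dual norm. A convex $L_F$-smooth function $F$ on $\mathbb R^d$ satisfies
$$F(x)-F(y)-\langle\nabla F(y),x-y\rangle\ge\tfrac1{2L_F}\|\nabla F(x)-\nabla F(y)\|_*^2\tag{3}$$
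(Nesterov, 2018, Theorem 2.1.5).

A *gradient oracle* returns $(\ell(x),\nabla\ell(x))$ at any $x\in\mathbb R^d$. A *mirror oracle* returns $\omega^*(u)$ and $\nabla\omega^*(u)=\arg\max_x\{\langle u,x\rangle-\omega(x)\}$. Only gradient calls are counted. We set $x_0=\arg\min\omega$ and $D_0=\omega(x^\star)-\omega(x_0)\ge\frac12\|x_0-x^\star\|^2$.

A norm is *$\eta$-Euclidean* if
$$\|x+y\|^2+\|x-y\|^2\le2(1+\eta)(\|x\|^2+\|y\|^2)\quad\text{for all }x,y.$$
For instance, $\ell_p$ qualifies with $1+\eta=2^{|2/p-1|}$ (Clarkson, 1937). The case $\eta=0$ characterizes inner product norms. A geometry is *$(\eta,\Lambda)$-Euclidean* if its norm is $\eta$-Euclidean and $\omega$ is $\Lambda$-smooth on $\mathbb R^d$.

A loss is *factorable* if $\ell(x)=\phi(Ax)$, where $|Ax|\le\|x\|$ for all $x$, and $\phi$ is convex and $(L-\mu)$-smooth in $|\cdot|$. The method is not given $A$ or $\phi$. Least squares and logistic losses are factorable in every norm with their best smoothness constants, because their Hessians are largest at the origin.

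### 1.2 Related Work

The Euclidean case is settled. The factor $(1-1/\sqrt\kappa)^2$ is due to Van Scoy et al. (2018), and the guarantee was refined by Zhou et al. (2020) and Taylor and Drori (2023). Drori and Taylor (2022) proved that deterministic methods cannot improve it. Upadhyaya et al. (2026) retained it in the presence of a proximal term. Constraints and regularizers are therefore no obstacle when Euclidean proximal steps are available.

Accelerated schemes for general geometries were developed by Nesterov (2005), Auslender and Teboulle (2006), Gasnikov and Nesterov (2018) and Lan and Zhou (2018), among others. We know of no published guarantee for (1) in general geometries with a leading constant below $1$, even for factorable losses. We also know of no lower bound above the Euclidean $1/2$.

Two works are close to ours in spirit. Park et al. (2023) transferred the $\sqrt2$ speedup of the optimized gradient method (Kim and Fessler, 2016) to Euclidean strongly convex problems, and to mirror steps under a quadratic norm. Our Algorithm 1 adapts their idea. Chen et al. (2026) observed that the asymmetry of Bregman divergences costs a factor $2$ in their Lyapunov analysis of an accelerated mirror flow. Theorem 1 shows that asymmetry imposes a cost on all methods.

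The oracle model of Section 4 follows Dragomir et al. (2022), who ruled out acceleration under the weaker assumption of relative smoothness.

## 2 Shifting the Loss and the Mirror Map

The optimality condition of (1) is $x^\star=\nabla\omega^*(u^\star)$ with $u^\star=-\nabla\ell(x^\star)/\mu$. We shift both functions that appear in it:
$$h(x)=\ell(x)-\ell(x^\star)-\langle\nabla\ell(x^\star),x-x^\star\rangle,\qquad\psi(u)=\omega^*(u)-\omega^*(u^\star)-\langle u-u^\star,x^\star\rangle.$$
In the Euclidean case, $h$ is the shifted objective of Zhou et al. (2020). Both functions are convex with minimum value zero. They satisfy
$$\psi(u)\ge\tfrac12\|\nabla\omega^*(u)-x^\star\|^2,\qquad\psi(0)=D_0,\qquad h(x_0)\le(L-\mu)D_0.\tag{4}$$

Our first lemma restates the function-value contraction used for G-TM. Appendix A proves the three lemmas of this section.

**Lemma 1 (Shifted contraction).** *Let $F$ be convex and $L_F$-smooth with minimum $F(w^\star)=0$. For all $w,w'$ and $q\in[0,1]$,*
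$$F(w)\le qF(w')+\langle\nabla F(w),w-qw'-(1-q)w^\star\rangle-\frac{q\|\nabla F(w)-\nabla F(w')\|_*^2+(1-q)\|\nabla F(w)\|_*^2}{2L_F}.$$

The next lemma substitutes for expanding a square.

**Lemma 2 (Approximate cosine law).** *If the norm is $\eta$-Euclidean with $0<\eta<1$, then for all $g,e$,*
$$\|g-e\|_*^2\ge(1-4\sqrt\eta)(\|g\|_*^2+\|e\|_*^2)-2\langle g,e^\sharp\rangle.$$

Both lower bounds use the following functions.

**Lemma 3 (Shifted chain).** *Let $H\in\mathbb R^{n\times n}$ be symmetric positive definite with nonpositive off-diagonal entries. Suppose that $\bar s\in\mathbb R^n_+$, $\bar y\in\mathbb R^n$ and $\gamma\ge0$ satisfy*
$$\bar y_j\ge\gamma+\sum_{i\ge j}H_{ji}\bar s_i\quad\text{for all }j.\tag{5}$$
*Define $\Phi=\Phi[H,\bar s,\bar y]$ by*
$$\Phi(y)=\max_{0\le s\le\bar s}\Big\{\langle y-\bar y,s\rangle-\tfrac12\|s-\bar s\|_H^2\Big\}.$$
*Then $\Phi$ is convex and $1$-smooth in $\|\cdot\|_{H^{-1}}$, and the following hold.*

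*(a) If $y\ge\bar y$ entrywise, then $\nabla\Phi(y)=\bar s$.*

*(b) If $y_j\le\gamma$ for all $j\ge k$, then $\nabla_j\Phi(y)=0$ for all $j\ge k$. Moreover, replacing $y_k,\dots,y_n$ by zeros changes neither $\Phi(y)$ nor $\nabla\Phi(y)$.*

**Remark 1.** Drori and Taylor (2022) also obtain hard functions by maximizing a concave quadratic over a polytope. What we need here is that $H$ may be dense while the gradient still reveals coordinates one at a time.

## 3 Objectives with a Known Geometry

In this section the method receives the norm and $\omega$, and may compute with them freely. In a $(0,\Lambda)$-Euclidean geometry, $f$ has condition ratio at most $\kappa+\Lambda-1$ in a known inner product. G-TM therefore has leading constant $1/2$ for every fixed $\Lambda$.

### 3.1 A Lower Bound for Nearly Euclidean Norms

The corresponding statement fails for every positive $\eta$.

**Theorem 1.** *For every $\eta>0$ and $0<C<1/\sqrt2$ there are $\Lambda,\kappa_0,c_0>0$ with the following property. For all $\kappa\ge\kappa_0$ and $K\ge0$, there are a finite-dimensional $(\eta,\Lambda)$-Euclidean geometry and a distribution over factorable losses with condition ratio $\kappa$, such that the output $\hat x$ of any randomized method making $K$ gradient calls satisfies, with probability at least $1/2$,*
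$$\|\hat x-x^\star\|^2\ge\frac{c_0}{\sqrt\kappa}\Big(1-\frac1{C\sqrt\kappa}\Big)^KD_0.$$

By strong convexity, the same bound multiplied by $\mu/2$ holds for $f(\hat x)-f(x^\star)$. The proof is in Appendix B.1.

**Idea of the construction.** The squared ratio in the shifted mirror descent lemma reflects the identity $\langle\nabla\psi(u),u-u^\star\rangle=2\psi(u)$ for quadratics. Convexity alone gives only $\psi(u)$ on the right. To make this weaker bound tight, we build an $\omega$ that has unit curvature in the directions explored by a single gradient, but is almost linear along long paths toward $x^\star$.

Such an $\omega$ is strongly convex only in a norm that makes these paths short. Since the norm is public, it could disclose the solution. We therefore arrange the paths in a symmetric tree and hide the solution on a random branch. Finally, we shorten the paths gradually over many scales, which nearly preserves the parallelogram law.

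### 3.2 The Tightness of Theorem 1

The following scheme combines a gradient step on the residual $e_k$ with a mirror step.

> **Algorithm 1: Mirror Momentum for nearly Euclidean norms**
>
> **Input:** $\alpha\in(0,1)$ and iteration number $K$.
> **Initialize:** $u_0=0$, $y_{-1}=z_0=x_0$.
> **For** $k=0,\dots,K-1$:
> 1. $e_k=\nabla\ell(y_{k-1})+\mu u_k$.
> 2. $y_k=\alpha z_k+(1-\alpha)\big(y_{k-1}-\frac1{L-\mu}e_k^\sharp\big)$.
> 3. $u_{k+1}=(1-\alpha)u_k-\frac\alpha\mu\nabla\ell(y_k)$ and $z_{k+1}=\nabla\omega^*(u_{k+1})$.
>
> **Output:** $z_K$.

It uses $K+1$ gradients. Its analysis (Appendix B.2) applies to all smooth convex losses, factorable or not.

**Theorem 2.** *Let $0<\eta<1/25$, $\theta=1-5\sqrt\eta$ and $\alpha=\sqrt{2\theta/(\kappa-1)}$. There is $\kappa_1(\eta,\Lambda)$ such that, for $\kappa\ge\kappa_1$ and every $(\eta,\Lambda)$-Euclidean geometry, Algorithm 1 satisfies*
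$$\|z_K-x^\star\|^2\le4\kappa(1-\alpha)^KD_0.$$

Let $C(\eta)$ be the infimum of the leading constants that can be guaranteed, for every fixed $\Lambda$, over all $(\eta,\Lambda)$-Euclidean geometries. Theorems 1 and 2 give
$$\frac1{\sqrt2}\le C(\eta)\le\frac1{\sqrt{2(1-5\sqrt\eta)}}\qquad\text{for }0<\eta<\tfrac1{25}.$$
Thus $C(\eta)\to1/\sqrt2$ as $\eta\downarrow0$, although G-TM attains $1/2$ at $\eta=0$.

## 4 Objectives with a Mirror Oracle

We now allow any norm and any $\omega$, which may be nonsmooth or encode constraints. A *mirror method* is a deterministic method that knows $L$ and $\mu$ and accesses the problem through the gradient and mirror oracles. Its queries are arbitrary. This model contains the primal-dual gradient method of Lan and Zhou (2018) for (1), since its Bregman proximal step is one mirror call.

### 4.1 Square-Wave Momentum

With $r$ as in (2), define
$$a_m=\frac4\pi\Big(\frac1m-\frac{r^2m}{m^2-4}\Big)\quad(m=1,3,5,\dots),\qquad\sigma_j=\frac{a_{2j+1}r^{2j+1}}{\sqrt{\kappa-1}}\quad(j\ge0).$$
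The $a_m$ are the sine coefficients of the modulated square wave $(1-r^2\cos2\varphi)\operatorname{sign}(\sin\varphi)$. Equation (2) is equivalent to $\sum_j\sigma_j=1-r^4$. Algorithm 2 applies these weights on both the primal and the dual side.

> **Algorithm 2: Square-Wave Momentum**
>
> **Initialize:** $u_0=0$, $z_0=x_0$, and $y_k=z_k=x_0$ for $k<0$.
> **For** $k=0,\dots,K-1$:
> 1. $y_k=r^4y_{k-1}+\sum_{j\ge0}\sigma_jz_{k-j}$.
> 2. $u_{k+1}=r^4u_k-\frac1\mu\sum_{j\ge0}\sigma_j\nabla\ell(y_{k-j})$ and $z_{k+1}=\nabla\omega^*(u_{k+1})$.
>
> **Output:** $z_K$.

In each sum, the terms with negative index combine into one term of weight $1-r^4-\sum_{j\le k}\sigma_j$. Since $y_0=x_0$, the scheme uses $K$ gradients.

**Theorem 3.** *For every $\kappa>1$, every geometry and every factorable loss, Algorithm 2 satisfies*
$$\|z_K-x^\star\|^2\le2\psi(u_K)\le8\kappa\,r^{4K}D_0.$$

The proof (Appendix C.1) sums Lemma 1 for $h$ and $\psi$, and checks the resulting quadratic form by Fourier analysis. This is the multiplier technique of Zames and Falb (1968), in the weighted form of Lessard et al. (2016). The theorem applies, for example, to entropy-regularized least squares and logistic regression on the simplex.

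### 4.2 The Tightness of Theorem 3

The factor $r^4$ cannot be improved for any $\kappa$, however many mirror calls are allowed. The proof is in Appendix C.2.

**Theorem 4.** *Let $\kappa>1$ and $d\ge2K+K'+2$. For every mirror method making at most $K$ gradient calls and $K'$ mirror calls, there are a geometry on $\mathbb R^d$ and a factorable loss for which its output satisfies*
$$\|\hat x-x^\star\|^2\ge\frac{\pi r(1-r^2)(1-r^4)}{4\sqrt{\kappa-1}}\;r^{4K}D_0>0.$$

As $\kappa\to\infty$, the second term in (2) dominates. Hence $1-r^4\sim\frac4{\pi\sqrt\kappa}$, and the leading constant is $\pi/4$. The table compares the factors.

| Guarantee | $\kappa=2$ | $\kappa=10$ | $\kappa=100$ | Leading constant |
|---|---|---|---|---|
| Nesterov, $1-1/\sqrt\kappa$ | 0.293 | 0.684 | 0.900 | $1$ |
| Optimal mirror method, $r^4$ | 0.119 | 0.557 | 0.864 | $\pi/4$ |
| Euclidean G-TM, $(1-1/\sqrt\kappa)^2$ | 0.086 | 0.468 | 0.810 | $1/2$ |

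**Remark 2.** The hard norm in Theorem 4 comes from an inner product, which the two oracles do not disclose. Even in a Hilbert space, then, the rate of G-TM requires more access to the geometry than mirror steps provide.

## 5 Conclusion

The full gain from shifting the objective depends on the exact parallelogram law. The optimal leading constant becomes $1/\sqrt2$ in the limit of nearly Euclidean norms. It becomes $\pi/4$ for mirror methods on factorable losses in arbitrary geometries.

These results have limitations. The lower bounds are worst cases over geometries, and they do not determine the constant of a particular one such as the entropy. In Theorem 1, $\Lambda$ is very large for small $\eta$, and the dimension is at least exponential in $K$. Algorithm 2 stores its entire history. Finally, gaps remain for arbitrary known geometries: the optimal constant lies in $[1/\sqrt2,\pi/4]$ for factorable losses, and we do not know whether $\pi/4$ is attainable for all smooth losses.

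## A Technical lemmas with proofs

**Proof of Lemma 1.** Apply (3) to the pairs $(w',w)$ and $(w^\star,w)$, and add the results with weights $q$ and $1-q$. ∎

**Proof of Lemma 2.** Equip pairs with the norm $(\|x\|^2+\|y\|^2)^{1/2}$. The map $(x,y)\mapsto(x+y,x-y)$ has operator norm at most $\sqrt{2(1+\eta)}$. Its adjoint is given by the same formula, so $\|\cdot\|_*$ is also $\eta$-Euclidean. Applying this to the pair $(a+b,a-b)$ gives
$$\|a+b\|_*^2+\|a-b\|_*^2\ge2(1-\eta)(\|a\|_*^2+\|b\|_*^2).$$

Put $S=\|g\|_*^2+\|e\|_*^2$ and $Q(t)=\|e-tg\|_*^2-\|e\|_*^2+2t\langle g,e^\sharp\rangle$. We have $Q\ge0$, since $e^\sharp$ is a subgradient of $\frac12\|\cdot\|_*^2$ at $e$. For $0<t\le\frac12$, take $a=e-tg$ and $b=tg$. Then $\|a\|_*^2+\|b\|_*^2\le(1+2t^2)S\le\frac32S$, and hence
$$\frac{Q(2t)}{2t}\ge\frac{Q(t)}t+t\|g\|_*^2-\frac{3\eta S}{2t}.$$
Summing over $t=2^{-1},\dots,2^{-m}$ yields $Q(1)\ge\|g\|_*^2-(2^{-m}+3\eta2^m)S$. Choose $m\ge0$ with $\sqrt\eta\le2^{-m}\le2\sqrt\eta$. The coefficient in parentheses is then at most $4\sqrt\eta$. ∎

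**Proof of Lemma 3.** The function $\Phi$ is the conjugate of a function that is $1$-strongly convex in $\|\cdot\|_H$. This gives smoothness, and shows that $\nabla\Phi(y)$ is the maximizer. For (a), the gradient of the maximand at $s=\bar s$ is $y-\bar y\ge0$, so $\bar s$ is optimal.

For (b), let $s$ maximize under the extra constraints $s_k=\dots=s_n=0$. For $j\ge k$, the $j$th partial derivative of the maximand at $s$ is
$$y_j-\bar y_j+\sum_iH_{ji}(\bar s_i-s_i)\le\gamma-\bar y_j+\sum_{i\ge j}H_{ji}\bar s_i\le0,$$
because the terms with $i<j$ are nonpositive. So $s$ is optimal over the whole box. The restricted problem does not involve $y_k,\dots,y_n$, which gives the last claim. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 1

The norm below averages $K$-functionals, as in real interpolation (Bergh and Löfström, 1976). The regularizer is a block version of the dilated functions of Hoda et al. (2010). Steps 5 and 6 follow the approach to randomized lower bounds in Nemirovski and Yudin (1983) and Woodworth and Srebro (2016).

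**Parameters.** Choose $\delta\in(0,\frac18]$ such that $b=\frac12+2\delta$ satisfies $4C^2(1+\delta)(1+2\delta)b<1$. Choose an integer $J$ with $(1+\eta)^{-J}\le\delta^2$. Set
$$\lambda_0=2^{-J}\delta,\qquad W=\Big\lceil\frac4{\lambda_0\delta}\Big\rceil,\qquad\varsigma=\frac1{16W}\le\delta,\qquad\mu=\frac1{1+2\delta}.$$
These numbers depend only on $\eta$ and $C$. Given $\kappa$, put $L=\kappa\mu$, $L'=L-\mu-1$ and $\rho=(1-\frac1{C\sqrt\kappa})^{1/2}$. As $\kappa\to\infty$, $L'(1-\rho)^2$ tends to $\mu/(4C^2)>(1+\delta)b$. Thus, for all $\kappa$ above some $\kappa_0$,
$$W(1-\rho^2)\le\delta,\qquad\frac{(1+\delta)b}{1-\rho}+4W<L'(1-\rho).\tag{6}$$
Let $n\ge K+2$ be a multiple of $W$. Set $\tau_k=\rho^k$ for $0\le k<n$, and $\tau_n=\rho^n/2$.

Consider the complete $M$-ary tree of depth $n$, where $M$ will be chosen last. The coordinates of our space are its non-root nodes. We write $\operatorname{lev}(\nu)$ for the level of a node, $\tau_\nu=\tau_{\operatorname{lev}(\nu)}$, $\preceq$ for the ancestor order, and $\mathbf e_\nu$ for the coordinate vectors.

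A node at level $0,W,\dots,n-W$ is an *anchor*. The *block* $B_a$ of an anchor $a$ consists of its descendants in the next $W$ levels. The blocks partition the coordinates, and $x^a$ denotes the restriction of $x$ to $B_a$.

**Step 1: the norm.** For $\nu\in B_a$, let $p_\nu=\sum_{a\prec\nu'\preceq\nu}(\tau_{\nu'}/\tau_a)\mathbf e_{\nu'}$. These vectors form a basis, and $|p_\nu|^2\le W$. Define an auxiliary norm, with its dual, by
$$\Big[\sum_\nu c_\nu p_\nu\Big]^2=W\sum_a\Big(\sum_{\nu\in B_a}|c_\nu|\Big)^2,\qquad[u]_*^2=\frac1W\sum_a\max_{\nu\in B_a}\langle u,p_\nu\rangle^2.$$
The triangle inequality within each block gives $|w|\le[w]$. For $\lambda>0$, let
$$N_\lambda(v)=\min_w\{|v-w|^2+\lambda[w]^2\}.$$
This is a squared norm, whose squared dual norm is $|u|^2+[u]_*^2/\lambda$. It is nondecreasing in $\lambda$, and $\frac\lambda{1+\lambda}|v|^2\le N_\lambda(v)\le|v|^2$. Our norm is
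$$\|v\|^2=\sum_{j\ge0}\frac\eta{(1+\eta)^{j+1}}N_{2^j\lambda_0}(v).$$

If $w$ and $w'$ attain $N_{2\lambda}(x)$ and $N_{2\lambda}(y)$, then testing $w\pm w'$ gives
$$N_\lambda(x+y)+N_\lambda(x-y)\le2|x-w|^2+2|y-w'|^2+2\lambda([w]+[w'])^2\le2N_{2\lambda}(x)+2N_{2\lambda}(y).$$
Consecutive weights have ratio $1+\eta$, so summing shows that $\|\cdot\|$ is $\eta$-Euclidean.

The weights sum to one, and those with $j\ge J$ sum to some $p\le\delta^2$. Thus $\|v\|^2\le(1-p)N_\delta(v)+p(1+1/\delta)N_\delta(v)$. Together with $\|v\|^2\ge N_{\lambda_0}(v)$, this gives
$$\frac{\lambda_0}{1+\lambda_0}|v|^2\le\|v\|^2\le|v|^2,\qquad\|v\|^2\le(1+\delta)N_\delta(v),\qquad\|u\|_*^2\le|u|^2+\frac{[u]_*^2}{\lambda_0}.\tag{7}$$

**Step 2: the regularizer.** Let $\mathcal X$ be the convex hull of $0$ and the path vectors $\sum_{o\prec\nu'\preceq\nu}\tau_{\nu'}\mathbf e_{\nu'}$, where $o$ is the root. It is a full-dimensional simplex. Set $x_o=1$ by convention. For $x\in\mathcal X$, the ratios $x_\nu/\tau_\nu$ lie in $[0,1]$ and are nonincreasing along branches. Define
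$$\omega_0(x)=\sum_a\frac{\tau_a|x^a|^2}{2x_a}+\frac{\delta W}2\sum_{a\ne o}x_a^2\qquad(x\in\mathcal X),$$
with $0/0=0$, and $\omega_0=+\infty$ elsewhere. It is continuous on $\mathcal X$.

At an interior point, its second derivative in a direction $v$ (with $v_o=0$) is
$$\sum_a\frac{\tau_a}{x_a}\Big|v^a-v_a\frac{x^a}{x_a}\Big|^2+\delta W\sum_av_a^2.$$
Write $x$ as a convex combination of the vertices of $\mathcal X$. The paths through a non-root anchor $a$ have total weight $x_a/\tau_a$, and each restricts on $B_a$ to $0$ or to some $\tau_ap_\nu$. Hence $x^a/x_a\in\operatorname{conv}(\{0\}\cup\{p_\nu:\nu\in B_a\})$. It follows that $w=\sum_av_ax^a/x_a$ satisfies $[w]^2\le W\sum_av_a^2$.

Since $x_a\le\tau_a$, the second derivative is at least $|v-w|^2+\delta[w]^2\ge N_\delta(v)$. By (7), $\omega_0$ is $\frac1{1+\delta}$-strongly convex in $\|\cdot\|$. We smooth it by setting
$$\mu\,\omega(x)=\min_w\Big\{\omega_0(w)+\frac1{2\varsigma}|x-w|^2\Big\}.$$
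The conjugate of $\mu\omega$ is $\omega_0^*+\frac\varsigma2|\cdot|^2$. It is $(1+2\delta)$-smooth in $\|\cdot\|_*$, because $|u|\le\|u\|_*$. So $\omega$ is $1$-strongly convex. By (7), it is also $\Lambda$-smooth with $\Lambda=\frac{1+\lambda_0}{\lambda_0\mu\varsigma}$. Its minimizer is $x_0=0$, and $\omega(0)=0$.

**Step 3: a small subgradient on each branch.** Fix a branch $\beta=(\beta_1,\dots,\beta_n)$, with $\beta_0=o$. Put $g_k=b\rho^k$ for $1\le k<n$ and $g_n=4W\rho^n$. Define
$$\bar x=\sum_{k=1}^n\tau_k\mathbf e_{\beta_k},\qquad\bar g=\sum_{k=1}^ng_k\mathbf e_{\beta_k}.$$
We claim that $\bar g\in\partial\omega_0(\bar x)$. This is where the factor $b\approx\frac12$ replaces the factor $1$ of a quadratic.

For $x\in\mathcal X$, put $\xi_k=x_{\beta_k}/\tau_k$. Let $a(k)$ be the largest multiple of $W$ strictly below $k$, and let $I=\{W,2W,\dots,n-W\}$. Dropping the off-branch terms gives
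$$\omega_0(x)\ge\Omega(\xi):=\sum_{k=1}^n\frac{\tau_k^2\xi_k^2}{2\xi_{a(k)}}+\frac{\delta W}2\sum_{k\in I}\tau_k^2\xi_k^2,$$
with equality at $\bar x$, where $\xi=\mathbf 1$. By convexity of $\Omega$,
$$\omega_0(x)\ge\omega_0(\bar x)-\sum_k\partial_k\Omega(\mathbf 1)(1-\xi_k).$$
The sequence $1-\xi_k$ is nonnegative and nondecreasing. It therefore suffices to show that
$$\sum_{k\ge m}\partial_k\Omega(\mathbf 1)\le\sum_{k\ge m}g_k\tau_k\qquad(1\le m\le n).\tag{8}$$

Write $\Sigma_m=\sum_{k=m}^n\tau_k^2$, and let $m'$ be the least multiple of $W$ with $m'\ge m$. The left side of (8) equals
$$\Sigma_m-\tfrac12\Sigma_{m'+1}+\delta W\sum_{k\in I,\,k\ge m}\tau_k^2.$$
As $\tau_k$ decreases, we have $\Sigma_{m'+1}\ge\Sigma_m-W\tau_m^2$ and $W\sum_{k\in I,k\ge m}\tau_k^2\le W\tau_m^2+\Sigma_m$. So the left side is at most $(\frac12+\delta)(\Sigma_m+W\tau_m^2)$.

Let $Z=\sum_{k=m}^{n-1}\rho^{2k}$. Then $\Sigma_m\le Z+\rho^{2n}$ and $\tau_m^2\le\rho^{2m}=(1-\rho^2)Z+\rho^{2n}$. Using (6), we bound the left side by
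$$(\tfrac12+\delta)\big((1+\delta)Z+(W+1)\rho^{2n}\big)\le bZ+2W\rho^{2n}=\sum_{k\ge m}g_k\tau_k.$$
This proves the claim. Consequently, the point $x^\beta=\bar x+\varsigma\bar g$ satisfies $\mu\nabla\omega(x^\beta)=\bar g$. It is supported on $\beta$, with
$$x^\beta_{\beta_k}=(1+\varsigma b)\rho^k\quad(k<n),\qquad x^\beta_{\beta_n}=\tfrac34\rho^n.\tag{9}$$

**Step 4: the loss on a branch.** Let $H=\frac1{L'}\operatorname{tridiag}(-1,2+\delta,-1)\in\mathbb R^{n\times n}$. Set
$$\bar s_k=\frac{b\rho^{k+1}}{1-\rho}\ \ (0\le k<n),\qquad\bar s_n=\bar s_{n-1}-g_n,\qquad\bar y_k=(1-\rho)\rho^k\ \ (1\le k<n),\qquad\bar y_n=\frac{\rho^n}2.$$
Then $\bar s_{k-1}-\bar s_k=g_k$ for all $k$, and $\bar s_n\ge0$ by (6).

For $j<n$, (6) gives
$$\sum_{i\ge j}H_{ji}\bar s_i=\frac{(1+\delta)\bar s_j+g_{j+1}}{L'}<\bar y_j.$$
For $j=n$, it gives $(2+\delta)\bar s_n/L'<2(1-\rho)\rho^n\le\bar y_n$. Thus (5) holds for $\bar s=(\bar s_1,\dots,\bar s_n)$ and some $\gamma>0$ independent of $M$.

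Let $\Phi=\Phi[H,\bar s,\bar y]$ and $(Ex)_k=x_{\beta_k}-x_{\beta_{k+1}}$, with $x_{\beta_{n+1}}=0$. Define
$$\ell_0(x)=\Phi(Ex)-\Phi(0)-\bar s_0x_{\beta_1}.$$
By (9), $Ex^\beta\ge\bar y$. Lemma 3(a) then gives $\nabla\ell_0(x^\beta)=-\bar g$.

We next bound the smoothness. For $s\in\mathbb R^n$ and $s_0=0$, the vector $E^\top s$ has entry $s_k-s_{k-1}$ at $\beta_k$ and vanishes off the branch. Let $\nu$ lie in the block of an anchor $\beta_k$. Along $\beta$, the entries of $p_\nu$ in this block are nonincreasing and lie in $[0,1]$. Summation by parts gives
$$|\langle E^\top s,p_\nu\rangle|\le\max_{1\le i\le W}|s_{k+i}-s_k|.$$
The other blocks contribute nothing, so $[E^\top s]_*^2\le4|s|^2/W$. By (7),
$$\|E^\top s\|_*^2\le\sum_k(s_k-s_{k-1})^2+\delta|s|^2\le L'\|s\|_H^2.$$
By duality,
$$\|Ev\|_{H^{-1}}^2\le L'\|v\|^2.\tag{10}$$

**Step 5: making distant queries uninformative.** We have $|\nabla\ell_0|\le G:=\bar s_0+2|\bar s|$ and $\ell_0(0)=0$. Choose $R\ge\max\{|x^\beta|,\,7G(1+\lambda_0)/\lambda_0\}$, independently of $M$ and $\beta$. Let
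$$P(x)=2G\sqrt{R^2+|x|^2}-5GR.$$
Let $\chi(t)$ equal $0$ for $t\le-GR$, equal $t$ for $t\ge GR$, and equal $(t+GR)^2/(4GR)$ in between. Our loss is
$$\ell=P+\chi(\ell_0-P).$$
It is convex, being a convex and coordinatewise nondecreasing function of the convex functions $P$ and $\ell_0$. Since $|\ell_0(x)|\le G|x|$, the value and gradient of $\ell$ agree with those of $\ell_0$ when $|x|\le R$, and with those of $P$ when $|x|\ge6R$. In particular, $x^\star=x^\beta$.

The gradient of $\ell$ is Lipschitz. Along any line with direction $v$, its second derivative is almost everywhere at most
$$\|Ev\|_{H^{-1}}^2+\frac{2G}R|v|^2+\frac{(3G)^2}{2GR}|v|^2\le\|Ev\|_{H^{-1}}^2+\frac{7G}R|v|^2.$$
Write this last positive definite form as $(L-\mu)|Av|^2$ with $A$ invertible. By (7), (10) and the choice of $R$, we have $|Av|\le\|v\|$. Hence $\ell$ is factorable, with $\phi=\ell\circ A^{-1}$.

**Step 6: each call reveals one level.** Draw $\beta$ uniformly. By conditioning on the random seed, we may assume that the method is deterministic. We first run it against a modified oracle. At call $k$ with query $x$, this oracle answers with $P$ if $|x|\ge6R$. Otherwise it uses the formulas for $\ell$ and $\nabla\ell$, but sets the entries $j\ge k$ of $Ex$ to zero before evaluating $\Phi$ and $\nabla\Phi$.

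By Lemma 3(b), this answer depends only on $x$ and $\beta_1,\dots,\beta_k$. In the modified run, query $k$ is therefore a function of $\beta_1,\dots,\beta_{k-1}$, and the output is a function of $\beta_1,\dots,\beta_K$.

Lemma 3(b) also shows that answer $k$ is the true one, unless $|x|<6R$ and $|x_{\beta_j}|>\gamma/2$ for some $j\ge k$. A vector with $|x|<6R$ has at most $(12R/\gamma)^2$ entries this large. Given $\beta_1,\dots,\beta_{k-1}$, each node at level at least $k$ lies on $\beta$ with probability at most $1/M$. So the modified and true runs coincide, except with probability at most $K(12R/\gamma)^2/M$.

By (9), solutions with different $\beta_{K+1}$ are at Euclidean distance at least $\sqrt2\rho^{K+1}$. Given $\beta_1,\dots,\beta_K$, at most one value of $\beta_{K+1}$ can put $x^\star$ at distance less than $\rho^{K+1}/\sqrt2$ from the modified output. Take $M\ge2+2K(12R/\gamma)^2$. Then, with probability at least $1/2$,
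$$\|\hat x-x^\star\|^2\ge\frac{\lambda_0}{2(1+\lambda_0)}\rho^{2K+2}.$$
Finally, $D_0\le\frac{|x^\beta|^2}{2\mu\varsigma}\le\frac{2\rho^2}{\mu\varsigma(1-\rho^2)}$. The theorem follows with $c_0=\frac{\lambda_0\mu\varsigma}{4C(1+\lambda_0)}$. ∎

### B.2 Proof of Theorem 2

Dividing $f$ by $\mu$, we may assume $\mu=1$. Write $L_0=\kappa-1$, $\theta_1=1-4\sqrt\eta>\theta$ and
$$d_k=\nabla\ell(y_k)+u_k=\nabla h(y_k)+u_k-u^\star.$$
The updates give
$$u_{k+1}=u_k-\alpha d_k,\qquad e_{k+1}=(1-\alpha)d_k,\qquad\nabla h(y_k)-\nabla h(y_{k-1})=d_k-e_k.$$

The function $\psi$ is $1$-smooth and $\frac1\Lambda$-strongly convex, with $\nabla\psi(u_k)=z_k-x^\star$. Strong convexity gives $\langle u_k-u^\star,z_k-x^\star\rangle\ge\psi(u_k)+\frac1{2\Lambda}\|u_k-u^\star\|_*^2$. Smoothness then yields
$$\psi(u_{k+1})\le(1-\alpha)\psi(u_k)-\alpha\langle\nabla h(y_k),z_k-x^\star\rangle-\frac\alpha{2\Lambda}\|u_k-u^\star\|_*^2+\frac{\alpha^2}2\|d_k\|_*^2.$$
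Lemma 1 with $q=1-\alpha$, followed by Lemma 2, gives
$$\begin{aligned}h(y_k)\le{}&(1-\alpha)h(y_{k-1})+\alpha\langle\nabla h(y_k),z_k-x^\star\rangle+\frac{1-\alpha}{L_0}\langle u_k-u^\star,e_k^\sharp\rangle\\&-\frac{(1-\alpha)\theta_1}{2L_0}\big(\|d_k\|_*^2+\|e_k\|_*^2\big).\end{aligned}$$
By Young's inequality, the term containing $e_k^\sharp$ is at most
$$\frac\alpha{2\Lambda}\|u_k-u^\star\|_*^2+\frac{(1-\alpha)\Lambda}{2\alpha L_0^2}\|e_k\|_*^2.$$
Adding the two bounds, with $V_k=h(y_{k-1})+\psi(u_k)$, we obtain
$$V_{k+1}-\frac{2\theta-(1-\alpha)\theta_1}{(1-\alpha)^2}\cdot\frac{\|e_{k+1}\|_*^2}{2L_0}\le(1-\alpha)\Big(V_k-\Big(\theta_1-\frac\Lambda{\alpha L_0}\Big)\frac{\|e_k\|_*^2}{2L_0}\Big).$$

As $\kappa\to\infty$, the coefficient on the left tends to $2\theta-\theta_1<\theta$, and the one on the right tends to $\theta_1>\theta$. For large $\kappa$, the Lyapunov function
$$T_k=V_k-\frac\theta{2L_0}\|e_k\|_*^2$$
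therefore satisfies $T_{k+1}\le(1-\alpha)T_k$.

Since $e_k=\nabla h(y_{k-1})+u_k-u^\star$, we have
$$\|e_k\|_*^2\le\Big(\sqrt{2L_0h(y_{k-1})}+\sqrt{2\Lambda\psi(u_k)}\Big)^2\le(2L_0+4\Lambda)\big(h(y_{k-1})+\tfrac12\psi(u_k)\big).$$
Thus $T_k\ge\frac12\psi(u_k)$ once $\theta(L_0+2\Lambda)\le L_0$, which also holds for large $\kappa$. By (4), $T_0\le\kappa D_0$ and $\|z_K-x^\star\|^2\le4T_K$. ∎

## C Proofs for Section 4

We again scale to $\mu=1$, and write $c=\sqrt{\kappa-1}$ and $q=r^4$.

### C.1 Proof of Theorem 3

Throughout this proof, $m$ ranges over the positive odd integers.

**The weights.** Put $T=\operatorname{artanh}r=\sum_mr^m/m$. We have $\sum_m\frac{r^m}{m-2}=r^2T-r$ and $\sum_m\frac{r^m}{m+2}=\frac{T-r}{r^2}$. Since $\frac{2m}{m^2-4}=\frac1{m-2}+\frac1{m+2}$, equation (2) gives
$$\sum_ma_mr^m=\frac2\pi\big((1-r^4)T+r+r^3\big)=(1-q)c.$$
Hence $\sum_j\sigma_j=1-q$. Direct integration gives $a_m=\frac2\pi\int_0^\pi(1-r^2\cos2\varphi)\sin m\varphi\,d\varphi$, and the even sine coefficients vanish. Thus, with the series converging in $L^2$,
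$$\Big|\sum_ma_m\sin m\varphi\Big|=1-r^2\cos2\varphi\quad\text{almost everywhere}.\tag{11}$$

**A quadratic inequality.** For an absolutely summable sequence of Euclidean vectors $(p_n)_{n\in\mathbb Z}$, define
$$\xi_n=r^2p_{n-2}+(-1)^{n+1}\sum_ma_mp_{n-m},\qquad S_n=\langle p_n,\xi_n\rangle-|p_n|^2.$$
Let $P_{\rm o}$ and $P_{\rm e}$ be the Fourier series of the odd-indexed and even-indexed parts of $p$. The terms of $\sum_nS_n$ that contain $a_m$ add up to $\sum_{n\text{ odd}}\sum_ma_m\langle p_n,p_{n-m}-p_{n+m}\rangle$. Parseval's identity and (11) therefore give
$$\sum_nS_n\le\frac1{2\pi}\int_{-\pi}^{\pi}(1-r^2\cos2\varphi)\big(2|P_{\rm o}||P_{\rm e}|-|P_{\rm o}|^2-|P_{\rm e}|^2\big)\,d\varphi\le0.\tag{12}$$

**The iterates.** Write $\ell=\phi\circ A$. For $k\in\mathbb Z$, interleave the primal and dual quantities as
$$v_{2k}=A(z_k-x^\star),\qquad v_{2k+1}=\tfrac1c\big(\nabla\phi(Ay_k)-\nabla\phi(Ax^\star)\big).$$
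Then $\langle\nabla h(y_k),z_j-x^\star\rangle=c\langle v_{2k+1},v_{2j}\rangle$. For indices at least $-1$, let $F_{2k}=\psi(u_k)$ and $F_{2k+1}=h(y_k)$. By (3) for $\phi$, and by (4) with $|Ax|\le\|x\|$, we have $F_n\ge\frac12|v_n|^2$.

Because $\sum_j\sigma_j=1-q$, the updates take the shifted form
$$y_k-qy_{k-1}-(1-q)x^\star=\sum_j\sigma_j(z_{k-j}-x^\star),\qquad u_{k+1}-qu_k-(1-q)u^\star=-\sum_j\sigma_j\nabla h(y_{k-j}).$$
For odd $n$, apply Lemma 1 to $\phi$ shifted at $Ax^\star$. For even $n$, apply it to $\psi$ and use $|Ax|\le\|x\|$ in the negative terms. In both cases we get, for $n\ge1$,
$$F_n\le qF_{n-2}+(-1)^{n+1}c\sum_j\sigma_j\langle v_n,v_{n-2j-1}\rangle-\frac q2|v_n-v_{n-2}|^2-\frac{1-q}2|v_n|^2.$$
Set $p_n=r^{-n}v_n$ and $T_n=r^{-2n}(F_n-\frac12|v_n|^2)\ge0$. Expanding the square turns this into
$$T_n\le T_{n-2}+S_n\qquad(n\ge1).\tag{13}$$

**The initial term.** Let $C_0=T_0+T_{-1}-\sum_{n\le0}S_n$. For $n\le0$, the vector $v_n$ equals $v_0$ or $v_{-1}$ according to parity. Hence
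$$S_n=r^{-2n}(1-q)\big((-1)^{n+1}c\langle v_0,v_{-1}\rangle-|v_n|^2\big)\qquad(n\le0).$$
Summing the two geometric series gives
$$C_0=F_0+\tfrac12|v_0|^2+r^2\big(F_{-1}+\tfrac12|v_{-1}|^2\big)+(1-r^2)c\langle v_0,v_{-1}\rangle.$$
We have $\frac12|v_0|^2\le F_0=D_0$ and $\frac12|v_{-1}|^2\le F_{-1}\le c^2D_0$. Therefore $C_0\le2(1+c^2)D_0=2\kappa D_0$.

**The last iterate.** Fix $N\ge1$. The vector $\xi_N$ depends only on the $p_n$ with $n<N$. Apply (12) to the absolutely summable sequence $(\dots,p_{N-2},p_{N-1},\xi_N/2,0,0,\dots)$. This gives $\sum_{n<N}S_n+\frac14|\xi_N|^2\le0$. Summing (13) over $1\le n<N$, we find
$$T_{N-1}+T_{N-2}+\tfrac14|\xi_N|^2\le C_0.$$
One more application of (13) yields
$$r^{-2N}F_N\le T_{N-2}+\langle p_N,\xi_N\rangle-\tfrac12|p_N|^2\le T_{N-2}+\tfrac12|\xi_N|^2\le2C_0.$$
With $N=2K$, this is $\psi(u_K)\le4\kappa r^{4K}D_0$. The case $K=0$ and the distance bound follow from (4). ∎

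### C.2 Proof of Theorem 4

We may assume that exactly $K$ gradient calls are made. Let $n=K+1$.

**The norm.** The Fourier coefficients of $|1-e^{i\varphi}|$ are $H_j=\frac4{\pi(1-4j^2)}$. The $n\times n$ Toeplitz matrix $H=(H_{i-j})$ is therefore positive definite, and its off-diagonal entries are negative.

Let $(Ex)_k=x_k-x_{k+1}$, with $x_{n+1}=0$. Extend $s,x\in\mathbb R^n$ by zeros, and denote their Fourier series by $\tilde s,\tilde x$. Parseval's identity and the Cauchy–Schwarz inequality give
$$|\langle s,Ex\rangle|\le\frac1{2\pi}\int_{-\pi}^\pi|1-e^{i\varphi}|\,|\tilde s|\,|\tilde x|\,d\varphi\le\|s\|_H\|x\|_H.$$
Maximizing over $s$, and then taking $s$ to be the last coordinate vector, we obtain
$$\|Ex\|_{H^{-1}}\le\|x\|_H,\qquad\|x\|_H^2\ge\tfrac\pi4x_n^2.\tag{14}$$

**The solution profile.** Let $b_j=\sum_{i=0}^jH_i=\frac2\pi(1+\frac1{2j+1})>0$. Equation (2) says exactly that $\sum_{j\ge0}b_jr^{2j+1}=c$. Set $\Delta_m=0$ for $m\ge2n$ and $\Delta_{2n-1}=r^{2n-1}$. Define backwards
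$$c\,\Delta_{m-1}=\sum_{j\ge0}b_j\Delta_{m+2j}\qquad(m=2n-1,\dots,1).$$
By induction, $0\le\Delta_m\le r^m$. Put $w_m=\sum_{j\ge0}\Delta_{m+2j}\le r^m/(1-r^2)$. Exchanging the order of summation shows that
$$c(w_{m-1}-w_{m+1})\ge\sum_{j\ge0}H_jw_{m+2j}\qquad(1\le m\le2n).\tag{15}$$
Indeed, equality holds for $m<2n$, and the right side vanishes for $m=2n$.

**The instance.** For $1\le k\le n$, set $\bar x_k=w_{2k-1}$, $\bar s_k=w_{2k}$ and $\bar u_k=c(w_{2k-2}-w_{2k})$. By (15), for odd and even $m$ respectively, Lemma 3 applies with $\gamma=0$ to
$$\Psi=\Phi[H,\bar x,\bar u]\qquad\text{and}\qquad\Phi=\Phi[H,\bar s,cE\bar x].$$
Define $\ell(x)=\Phi(cEx)-cw_0x_1$ and $\omega=\Psi^*$. Explicitly, $\omega(x)=\langle\bar u,x\rangle+\frac12\|x-\bar x\|_H^2$ on the box $0\le x\le\bar x$, and $\omega=+\infty$ outside it. In the norm $\|\cdot\|_H$, the function $\omega$ is $1$-strongly convex, and $\ell$ is $c^2$-smooth by (14).

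Lemma 3(a) gives $\nabla\ell(\bar x)=-\bar u$ and $\nabla\omega^*(\bar u)=\bar x$, so $\bar x$ is the solution. Lemma 3(b) gives $x_0=\nabla\Psi(0)=0$. Consequently,
$$0<D_0\le\langle\bar u,\bar x\rangle\le\sum_{k\ge1}cr^{2k-2}\frac{r^{2k-1}}{1-r^2}=\frac{cr}{(1-r^2)(1-r^4)}.\tag{16}$$
Let $\mathcal V_k$ be the span of the first $k$ coordinate vectors. Lemma 3(b) also gives
$$\nabla\ell(\mathcal V_{k-1})\subseteq\mathcal V_k,\qquad\nabla\omega^*(\mathcal V_k)\subseteq\mathcal V_k.\tag{17}$$

**Arbitrary queries.** We use the resisting oracle of Nemirovski and Yudin (1983). For $U\in\mathbb R^{d\times n}$ with orthonormal columns, define
$$\ell_U(x)=\ell(U^\top x),\qquad\omega_U^*(u)=\Psi(U^\top u),\qquad\|x\|^2=\|U^\top x\|_H^2+|x-UU^\top x|^2.$$
Thus $\omega_U(Uv)=\omega(v)$, and $\omega_U=+\infty$ off the range of $U$. This instance has solution $U\bar x$ and the same $\kappa$ and $D_0$. Its norm comes from an inner product, so $\ell_U$ is factorable.

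We choose the columns during the run. When gradient query $k$ arrives, choose column $k$ orthogonal to the earlier columns and to all queries of either type so far, including the current one. At the end, choose column $n$ orthogonal to the earlier columns, all queries and the output. This is possible since $d\ge2K+K'+2$.

For every such completion, gradient query $k$ satisfies $U^\top x\in\mathcal V_{k-1}$. Likewise, a mirror query made after exactly $k$ gradient calls satisfies $U^\top u\in\mathcal V_k$. By (17), each answer can be computed from the columns already chosen, and it is correct for the final instance.

The output satisfies $(U^\top\hat x)_n=0$, while $\bar x_n=r^{2K+1}$. By (14),
$$\|\hat x-x^\star\|^2\ge\tfrac\pi4r^{4K+2}.$$
Combining this with (16) proves the theorem. ∎
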